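# A Masking Framework for Bayesian Agreement on Independent Data with Polylogarithmic Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Two Bayesian learners with a common prior and different private data can talk until their predictions nearly coincide. Aaronson showed that $O(1/(\delta\varepsilon^2))$ bits suffice to agree within $\varepsilon$ with probability $1-\delta$. He proved a lower bound of $\Omega(\log(1/\varepsilon))$ bits and asked whether polynomially many bits are ever necessary. We answer this question in the negative for independent data. For every product prior and every target with values in $[0,1]$, a deterministic protocol reaches agreement with $(\log(1/\varepsilon)+1/\delta)^{O(1)}$ bits. The obstacle to fast agreement is that announcing a prediction leaks information, which changes the other learner's prediction. We measure this leakage and suppress it with bounded random masks of tuned magnitude, which resemble protection mechanisms in federated learning. A meta-algorithm either applies the masks or halves the leakage. The result extends to data that are independent given a hidden variable with few values. The question remains open for arbitrary correlated priors.

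## 1 Introduction

When two organizations hold different features of the same individual, each forms its own prediction of the label. Aumann [2] showed that Bayesians with a common prior must have equal predictions once these are common knowledge. Repeatedly announcing them leads to such a state [9]. Agreement protocols have since become a model of collaborative prediction without pooled data [4, 5].

Aaronson [1] initiated the study of their communication cost. His upper bound of $O(1/(\delta\varepsilon^2))$ bits does not depend on the size of the data, and the protocol of repeated announcements can need nearly $\varepsilon^{-2}$ messages. His lower bound against all protocols is only $\Omega(\log(1/\varepsilon))$, proved for a product prior. He asked whether some instance forces every protocol to use polynomially many bits in $1/\varepsilon$ [1, Section 3.2, question (3)]. We know of no published improvement on his upper bound that covers all targets, even for product priors.

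The difficulty is one of leakage. If Bob announces his prediction, Alice learns something about his data. She combines it with her own data and disagrees with him again. Zhang, Kang, Fan, Chen and Yang [14] address an analogous difficulty in federated learning. They measure leakage by the movement of the receiver's belief, limit it with a mechanism such as a bounded random mask, and tune the mechanism against its distortion in total variation. Our masks play a similar role in agreement, with the failure probability $\delta$ as the distortion budget. Our contributions are as follows.

- We prove that independent data admit agreement with $(\log(1/\varepsilon)+1/\delta)^{O(1)}$ bits (Theorem 4.1). Together with Aaronson's lower bound, this shows that the worst-case cost for fixed $\delta$ is $\log^{\Theta(1)}(1/\varepsilon)$.
- We design a meta-algorithm (Theorem 5.1) that chooses between two mechanisms. A *compression mechanism* halves the leakage. A *masking mechanism* lets Bob announce a prediction that Alice then shares.
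- We extend the bound to data that are independent given a hidden variable with $n$ values, at an additional cost of $O(n\log(n/(\varepsilon\delta)))$ bits (Corollary 4.2).

## 2 Related Work

### 2.1 Agreement Protocols

Frongillo, Neyman and Waggoner [7] give conditions under which agreement implies accuracy. Collina et al. [4, 5] replace Bayesian rationality by tractable calibration conditions. Bedaywi et al. [3] study efficient communication in games of low communication complexity and compare it with agreement. These works concern accuracy, utility and computation, while we count the bits needed in Aaronson's model.

For product priors, agreement resembles partitioning a matrix into blocks with nearly constant row and column averages. Garbe and Hladký [8] prove a tower-type lower bound when the blocks must form a grid. The blocks produced by a protocol need not form one.

### 2.2 Protection Mechanisms and Other Tools

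We take from [14] the language of leakage and mechanisms, and use none of its theorems. Our technical ingredients are classical. Stable posteriors are found by an energy increment argument, as in weak regularity [6]. The masks are analyzed by the second-moment Fourier method behind Kaufman's proof [10] of Marstrand's projection theorem [11]. Their role resembles dithering in quantization [12]. Alice's message is shortened by a random codebook, as in soft covering [13].

## 3 Preliminaries

### 3.1 Communication Model

**Parties' knowledge.** Alice holds $x\in X$ and Bob holds $y\in Y$, where $X$ and $Y$ are finite. Both know the prior of $(x,y)$ and a target $f:X\times Y\to[0,1]$, such as the conditional mean of a label.

**Parties' capability.** They exchange bits and have unlimited computation. We first allow private coins and remove them in Appendix E.

**Parties' objective.** After a transcript $\Pi$, their predictions are $h(x)=\mathbb E[f\mid x,\Pi]$ and $v(y)=\mathbb E[f\mid y,\Pi]$. They *$(\varepsilon,\delta)$-agree* if $\Pr[|h-v|>\varepsilon]\le\delta$ at the end. The cost is the worst-case number of bits.

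### 3.2 Notations

Under a product prior, the posterior after any transcript is again a product $\mu\otimes\nu$. We call it the *state* and write $m$ for the mean of $f$ under it. Expectations $\mathbb E_y$ are over $y\sim\nu$. For a nonnegative measure $z$ on $X$ and a set $T\subseteq Y$, let
$$u_z(y)=\sum_x z(x)\,(f(x,y)-m),\qquad \|u_z\|_T=\mathbb E_y[\,|u_z|\,1_T].$$
A *population* is a probability measure on $X$. If the posterior of $x$ becomes $z$, then Bob's prediction becomes $m+u_z$. Inequalities between measures are pointwise.

Throughout, $\Lambda$ is an integer larger than a sufficiently large absolute constant, and
$$\eta=2^{-\Lambda},\qquad \tau=\Lambda^{-4},\qquad k_1=\Lambda^{22},\qquad k_2=\Lambda^{551},\qquad k_3=(\Lambda+2)k_2 .$$
We have not optimized the exponents.

### 3.3 Mechanisms

Suppose that populations $z_j$ and weights $\lambda_j>0$ satisfy $\sum_j\lambda_jz_j\le\mu$. Alice can send $j$ with probability $\lambda_jz_j(x)/\mu(x)$, and a failure symbol otherwise. Message $j$ then has probability $\lambda_j$ and produces the posterior $z_j$.

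A *$k$-bit split* of a population $z$ is a decomposition $z=\sum_j\lambda_jz_j$ into at most $2^k$ populations. We view it as a random population $z'$ with $\mathbb Ez'=z$.

## 4 A Framework of Agreement Under Limited Leakage

### 4.1 The Communication Bound

**Theorem 4.1.** *For every product prior, every $f:X\times Y\to[0,1]$ and all $\varepsilon,\delta\in(0,1)$, there is a deterministic protocol that achieves $(\varepsilon,\delta)$-agreement with $O\big((\log(1/\varepsilon)+1/\delta)^{634}\big)$ bits. The implied constant is absolute.*

**Corollary 4.2.** *If $x$ and $y$ are independent given a hidden variable with $n$ values, then $O(n\log(2n/(\varepsilon\delta)))+O\big((\log(1/\varepsilon)+1/\delta)^{634}\big)$ bits suffice.*

Both follow from the private-coin protocol of Section 5, as shown in Appendix E.

### 4.2 Leakage and Disagreement

Alice's *leakage* in a state is the furthest that a short message of hers can place Bob's prediction from the mean:
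$$\mathcal L_A=\max\big\{\mathbb E\|u_{z'}\|_Y:\ z'\text{ is a }25\Lambda\text{-bit split of }\mu\big\}.$$
The maximum exists by compactness. Bob's leakage $\mathcal L_B$ is defined symmetrically. Both are at most $1$.

Taking Bob's message to be empty, or to be the sign of $v-m$, gives
$$\mathbb E|h-m|\le\mathcal L_B,\qquad \mathbb E|v-m|\le\mathcal L_B. \tag{1}$$
The same bounds hold with $\mathcal L_A$.

Call a state *settled* if $\Pr[|h-v|>\sqrt\eta]\le6/\Lambda$ in that state. By (1) and Markov's inequality, a state is settled whenever either leakage is at most $\eta$.

## 5 A Meta-Algorithm for Reaching Agreement

**Theorem 5.1.** *Suppose that a state has $\mathcal L_B\le s$, where $\eta<s\le1$. Then there is an exchange of at most $\Lambda^{553}$ bits with one of the following properties.*

- **Masking.** *With probability at least $\Lambda^{-79}$, the new state is settled.*
- **Compression.** *With probability at least $1-\Lambda^{-2}$, the new state has $\mathcal L_A\le s/2$.*

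*The same holds with the parties interchanged.*

The theorem follows from Lemma 6.2 and Theorems 6.3 and 6.4. The state is public, so both parties can evaluate every test in the following algorithm.

> **Algorithm 1: Meta-algorithm for agreement**
>
> Run at most $\Lambda^{80}$ epochs, and stop as soon as the state is settled. In each epoch:
>
> 1. Set $s=1$.
> 2. Apply Theorem 5.1 to a party whose leakage is at most $s$, and run the exchange.
> 3. If the exchange was a successful compression, halve $s$ and return to line 2. Otherwise end the epoch.

After $\Lambda$ successful compressions we have $s=\eta$, and the state is settled. The probability that some compression fails during an epoch is at most $1/\Lambda$. Hence each epoch, from any starting state, reaches a settled state with probability at least $\Lambda^{-79}/2$.

All epochs fail with probability at most $e^{-\Lambda/2}\le1/\Lambda$. Algorithm 1 therefore achieves $(\sqrt\eta,7/\Lambda)$-agreement with at most $\Lambda^{634}$ bits.

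## 6 The Mechanisms of the Meta-Algorithm

### 6.1 Choosing a Mechanism

Fix a state and a scale $r\in[\eta,1]$, and write $B=\Lambda^9r$.

For a measure $a\le\mu$ and a set $T\subseteq Y$, the pair $(a,T)$ is *$(r,k)$-calm* if every population $z\le2^ka$ has $\|u_z\|_T\le r$.

A population $z$ is *$(r,T)$-stable* if every $k_1$-bit split $z'$ of $z$ satisfies
$$\mathbb E_{z'}\mathbb E_y\big[\,|u_{z'}-u_z|\;1\{y\in T,\ |u_z|\le B\}\big]\le\Lambda^{-250}r. \tag{2}$$

**Lemma 6.1.** *Suppose that every population $z''\le2^{k_2}z$ has $\|u_{z''}\|_T\le r$. Then there is an $(r,T)$-stable population $z^*\le2^{k_2/2}z$. If $\|u_z\|_T\ge r/2$, it can be chosen with $\|u_{z^*}\|_T\ge r/9$.*

The state is *$r$-rough* if there are sets $S\subseteq T\subseteq Y$ and finitely supported random populations $z$ (the *main* population) and $\bar z$ (the *decoy*) such that:

- **(R1)** $\mathbb Ez\le\mu/\tau$ and $\mathbb E\bar z\le\mu/\tau$.
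- **(R2)** If $z''$ is a value of $\bar z$, or a population bounded by $2^{2k_1}$ times a value of $z$, then $z''\le2^{k_3}\mu$ and $\|u_{z''}\|_T\le r$.
- **(R3)** Every value of $z$ is $(r,T)$-stable and has $\|u_z\|_T\ge r/9$.
- **(R4)** $\nu(S)\ge\tau$, and every $y\in S$ satisfies $\nu\{y':\mathbb E|u_{\bar z}(y)-u_{\bar z}(y')|<r/\Lambda^2\}\le\eta^{12}$.

Condition (R4) says that the decoys distinguish each input in $S$ from almost all other inputs of Bob.

**Lemma 6.2.** *Let $\mathcal L_B\le s$ with $\eta<s\le1$. Then one of the following holds.*

1. *For some $r\in[\eta,1]$ with $r<\Lambda^6s$, there is an $(r,2k_2)$-calm pair $(a,T)$ with $a(X),\nu(T)\ge1-\Lambda\tau$.*
2. *The state is $r$-rough for some $r\in[\Lambda^6s,1]$.*

The reason is as follows. Suppose that Alice can move Bob's prediction by much more than $s$. If the movements took only a few patterns across Bob's inputs, he could name his pattern in a short message, and his leakage would exceed $s$. Appendix B proves both lemmas.

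### 6.2 Compression Mechanism

Here Alice announces a stable population, and Bob replies with a coarse quantization of his prediction.

**Theorem 6.3.** *In case 1 of Lemma 6.2, the compression alternative of Theorem 5.1 holds.*

The proof is in Appendix C.

### 6.3 Masking Mechanism

Here Alice's message produces a posterior consisting of a main population and a small mass of other populations. Random weights on the decoys add a mask to Bob's prediction. Table 1 lists the magnitudes.

| Parameter | Meaning | Value |
|---|---|---|
| $\gamma_0$ | weight of the current prior $\mu$ | $\Lambda^{-1}$ |
| $\gamma_1$ | bound on the weights of the coarse mask | $\Lambda^{-15}$ |
| $\gamma_2$ | bound on the weights of the fine mask | $\Lambda^{-69}$ |

*Table 1. Parameters of the masking mechanism.*

The fine digits of the masked prediction are almost uncorrelated with $f(x,\cdot)$ for a typical $x$ in the main population. The effect of Bob's announcement on Alice then depends on only three numbers, which she discloses in advance. Bob uses them to randomize his announcement so that her new prediction matches his.

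**Theorem 6.4.** *In case 2 of Lemma 6.2, the masking alternative of Theorem 5.1 holds.*

The proof is in Appendix D.

**Remark:** The three disclosed numbers depend on the coarse mask, and disclosing them shifts Bob's prediction slightly. Stability keeps this shift small. The fine mask is drawn afterwards and hides the digits that the shift affects.

## 7 Discussion

The protocol relies on the permitted failure probability, because parties in the auxiliary populations need not agree. Its cost is polynomial in $1/\delta$, so it gives no polylogarithmic bound for the stronger requirement $\mathbb E|h-v|\le\varepsilon$. It also depends on the prior and the target, and we make no claim about its running time.

Independence ensures that a decoy has the same posterior weight for every input of Bob. Under a general prior, Bob's data may let him rule the decoys out. We do not know whether such priors can force polynomial communication.

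## 8 Conclusion

We treated slow Bayesian agreement as a leakage problem and controlled the leakage with tuned random masks. For independent data and any fixed failure probability, polylogarithmically many bits suffice for every target. A polynomial lower bound of the kind Aaronson asked for would have to use correlation between the parties' data.

## References

[1] S. Aaronson. The complexity of agreement. *STOC*, 2005. arXiv:cs/0406061.

[2] R. J. Aumann. Agreeing to disagree. *Annals of Statistics* 4(6), 1976.

[3] M. Bedaywi, S. Emmons, N. Haghtalab, S. Russell. Computationally efficient collaborative communication via regularity-based coarsening. arXiv:2608.05327, 2026.

[4] N. Collina, I. Globus-Harris, S. Goel, V. Gupta, A. Roth, M. Shi. Collaborative prediction: Tractable information aggregation via agreement. 2025.

[5] N. Collina, S. Goel, V. Gupta, A. Roth. Tractable agreement protocols. *STOC*, 2025.

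[6] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

[7] R. Frongillo, E. Neyman, B. Waggoner. Agreement implies accuracy for substitutable signals. *EC*, 2023.

[8] F. Garbe, J. Hladký. A tower lower bound for the degree relaxation of the Regularity Lemma. arXiv:2410.05023, 2024.

[9] J. Geanakoplos, H. Polemarchakis. We can't disagree forever. *Journal of Economic Theory* 28, 1982.

[10] R. Kaufman. On Hausdorff dimension of projections. *Mathematika* 15, 1968.

[11] J. M. Marstrand. Some fundamental geometrical properties of plane sets of fractional dimensions. *Proceedings of the London Mathematical Society*, 1954.

[12] L. Schuchman. Dither signals and their effect on quantization noise. *IEEE Transactions on Communication Technology* 12, 1964.

[13] A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory* 21, 1975.

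[14] X. Zhang, Y. Kang, L. Fan, K. Chen, Q. Yang. A meta-learning framework for tuning parameters of protection mechanisms in trustworthy federated learning. arXiv:2305.18400, 2023.

## A Notations

| Notation | Meaning |
|---|---|
| $\mu\otimes\nu$, $m$ | current state and its mean |
| $h$, $v$ | predictions of Alice and Bob |
| $u_z$ | Bob's prediction minus $m$, when $x$ has posterior $z$ |
| $s$ | upper bound on Bob's leakage |
| $r$, $B=\Lambda^9r$ | working scale and truncation level |
| $\eta=2^{-\Lambda}$, $\tau=\Lambda^{-4}$ | precision and mass thresholds |

We use repeatedly that $\eta\le r\le1$, and that $\eta$ is smaller than any fixed negative power of $\Lambda$.

## B Analysis for Lemmas 6.1 and 6.2

### B.1 Proof of Lemma 6.1

Let $\psi(t)=\sqrt{r^2+t^2}-r$ and $V(z)=\mathbb E_y\psi(u_z1_T)$. The function $\psi$ is even and convex, and $0\le\psi(t)\le|t|$. On $[-2B,2B]$ we have $\psi''\ge r^2/(12B^3)$.

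Put $\theta_*=\Lambda^{-250}r/2$. For $|t|\le B$ and $|d|\ge\theta_*$,
$$\psi(t+d)-\psi(t)-\psi'(t)d\ \ge\ \frac{r^2\theta_*}{24B^3}\,|d|.$$
This follows from the bound on $\psi''$ when $|d|=\theta_*$, and from convexity for larger $|d|$. The left side is nonnegative for all $t$ and $d$.

Suppose that a split $z'$ violates (2). Differences of size at least $\theta_*$ then contribute at least $\theta_*$ to the left side of (2). Since $\mathbb Eu_{z'}=u_z$,
$$\mathbb EV(z')-V(z)\ge\frac{r^2\theta_*^2}{24B^3}\ge2\Lambda^{-528}r .$$
Parts of weight below $2^{-2k_1}$ contribute at most $2^{-k_1}\le\Lambda^{-528}r$ to $\mathbb EV(z')$. So some part $z'\le2^{2k_1}z$ has $V(z')\ge V(z)+\Lambda^{-528}r$. Replace $z$ by this part and repeat.

For $\Lambda^{528}+1$ steps, the population stays below $2^{k_2/2}$ times the original one, so $V\le r$ by hypothesis. The process must therefore stop within these steps, at a stable population $z^*$.

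If $\|u_z\|_T\ge r/2$ initially, then Jensen's inequality gives $\|u_{z^*}\|_T\ge V(z^*)\ge V(z)\ge\psi(r/2)\ge r/9$. ∎

### B.2 Finding Isolated Inputs

**Lemma B.1.** *Let $\mathcal L_B\le r/\Lambda^6$. Let $z$ be a random population with $\mathbb Ez\le\mu/\tau$ and $\mathbb E\|u_z\|_{T'}\ge r/9$, and put $d(y,y')=\mathbb E|u_z(y)-u_z(y')|$. Then there are $S'\subseteq T'$ and $t>0$ such that $t\,\nu(S')\ge r/\Lambda^2$, and every $y\in S'$ has $\nu\{y':d(y,y')\le t\}<\eta^{12}$.*

*Proof.* Let $t(y)\in[0,1]$ be the smallest radius at which the closed $d$-ball around $y$ has mass at least $\eta^{12}$. Draw $\eta^{-24}$ independent centers from $\nu$. They all miss this ball with probability at most $\eta^{12}$. Hence, for some choice of centers, the nearest center $c(y)$ satisfies
$$\mathbb E_y[d(y,c(y))1_{T'}]\le\mathbb E_y[t(y)1_{T'}]+\eta^{12}.$$

Let $C$ be the message that names $c(y)$ when $y\in T'$ and is a special symbol otherwise. It has at most $2^{25\Lambda}$ values. Since $\mathbb Ez\le\mu/\tau$,
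$$\mathbb E\big|\mathbb E_y[u_z\mid C]\big|\le\tau^{-1}\,\mathbb E\big|\mathbb E[f\mid x,C]-m\big|\le\mathcal L_B/\tau\le r/36 .$$
Comparing both $u_z(y)$ and $\mathbb E_y[u_z\mid C]$ with $u_z(c(y))$ gives
$$r/9\le r/36+2\,\mathbb E_y[d(y,c(y))1_{T'}].$$
Therefore $\mathbb E_y[t(y)1_{T'}]\ge r/25$, and so
$$\int_{r/50}^1\nu\{y\in T':t(y)>t\}\,dt\ge r/50 .$$
For some $t$ in this range, the set $S'=\{y\in T':t(y)>t\}$ has $t\,\nu(S')\ge r/(50\ln(50/r))\ge r/\Lambda^2$. ∎

### B.3 Proof of Lemma 6.2

**Claim.** *Let $(a,T)$ be $(r,k+k_2)$-calm, where $\Lambda^6s\le r\le1$ and $0\le k\le k_3-k_2$. Then either the state is $r$-rough, or some pair $a'\le a$, $T'\subseteq T$ is $(r/2,k)$-calm and loses mass less than $\tau$ on each side.*

The pair $(\mu,Y)$ is $(1,k_3)$-calm. Apply the claim repeatedly while $r\ge\Lambda^6s$. There are at most $\Lambda$ applications, so the claim implies the lemma.

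To prove the claim, consider the following procedure for a set $T'\subseteq T$. Start with $a'=a$. While the mass removed from $a$ is below $\tau$ and $(a',T')$ is not $(r/2,k)$-calm, do the following.

1. Choose a population $z\le2^ka'$ with $\|u_z\|_{T'}>r/2$.
2. By Lemma 6.1, obtain an $(r,T')$-stable $z^*\le2^{k_2/2}z$ with $\|u_{z^*}\|_{T'}\ge r/9$.
3. Subtract $2^{-k-k_2}z^*$ from $a'$.

If the procedure stops with less than $\tau$ removed, it has found a calm pair. Otherwise a uniformly random member of the list of removed populations has mean at most $\mu/\tau$, and Lemma B.1 applies to it.

Run the procedure first with $T'=T$. If the $i$-th run returns a list, let $z^{(i)}$ be its random member and let $S_i,t_i$ be given by Lemma B.1. Delete $S_i$ from $T'$ and run the procedure afresh. Stop when a calm pair is found or when $S=\bigcup_iS_i$ has mass at least $\tau$. This terminates because $Y$ is finite. In the first case the claim holds.

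In the second case, take $z=z^{(1)}$, and let $\bar z$ be $z^{(i)}$ with probability $\nu(S_i)/\nu(S)$. Conditions (R1) and (R3) hold by construction. Condition (R2) follows from the calmness of $(a,T)$, since $2k_1\le k_2/2$. For $y\in S_i$, all $y'$ outside a set of mass $\eta^{12}$ satisfy
$$\mathbb E|u_{\bar z}(y)-u_{\bar z}(y')|\ge\nu(S_i)\,t_i\ge r/\Lambda^2,$$
which is (R4). ∎

## C Analysis for the Compression Mechanism

**Alice's message.** Start with $a'=a$. While $a'(X)\ge\tau$, apply Lemma 6.1 to $a'/a'(X)$. This yields an $(r,T)$-stable population $z\le2^{k_2}a'$. Subtract $2^{-k_2}z$ from $a'$ and repeat.

At most $2^{k_2}$ populations are produced, and each has $\|u_z\|_T\le r$. Alice announces one of them as in Section 3.3. She fails with probability at most $(\Lambda+1)\tau$.

**Bob's message.** Divide $[-B,B]$ into $2\Lambda^{20}$ intervals of length $r/\Lambda^{11}$. Given $z$, Bob announces the interval $I$ containing $u_z(y)$ if $y\in T$ and $|u_z(y)|\le B$. Otherwise he announces failure, which has probability at most $\Lambda\tau+\Lambda^{-9}$.

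**The new leakage.** Let $s_I$ be Alice's leakage in the state $(z,I)$, and choose for each $I$ a message rule attaining it. Running all these rules, independently given $x$, gives a split $z'$ of $z$ with at most $50\Lambda^{21}\le k_1$ bits.

On the event that $I$ is announced, $m+u_z(y)$ is within $r/\Lambda^{11}$ of the mean of the new state. Jensen's inequality and (2) give
$$\sum_I\Pr[I]\,s_I\le r/\Lambda^{11}+\Lambda^{-250}r\le2r/\Lambda^{11}.$$
Since $s>r/\Lambda^6$, the probability that $s_I>s/2$ is at most $4/\Lambda^5$. The failure probabilities sum to less than $\Lambda^{-2}$, and the exchange uses $k_2+O(\log\Lambda)$ bits. ∎

## D Analysis for the Masking Mechanism

Assume (R1)–(R4) and $\mathcal L_B\le r/\Lambda^6$.

### D.1 Bounded Masks That Separate Bob's Inputs

Generate a random measure $\pi$ as follows. Choose $n$ uniformly from $\{2,4,\dots,2^{2\Lambda}\}$, and set $\pi=\frac1n\sum_{j\le n}U_j\bar z_j$. Here the $\bar z_j$ are copies of $\bar z$, the $U_j$ are uniform on $[0,1]$, and all are independent. By (R1) and (R2),
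$$\pi(X)\le1,\qquad \pi\le2^{k_3}\mu,\qquad \|u_\pi\|_T\le r,\qquad \mathbb E\pi\le\mu/\tau. \tag{3}$$

Take $\Lambda^3$ independent copies $\pi_i$, and let $\Psi(y)=(u_{\pi_i}(y))_i\in\mathbb R^{\Lambda^3}$. Call $\Psi$ *separating* if
$$(\nu\otimes\nu)\{(y,y')\in S^2:\|\Psi(y)-\Psi(y')\|_\infty<r/\Lambda^5\}\le\eta^{11}.$$

**Lemma D.1.** *$\Psi$ is separating with probability at least $1-2\eta$.*

*Proof.* Fix a pair for which $D=|u_{\bar z}(y)-u_{\bar z}(y')|\le1$ has mean at least $r/\Lambda^2$. Let $t_i$ be the largest $t$ with $\Pr[D\ge t]\ge2^{-i}$. Integrating the quantile function gives
$$\mathbb ED\le\sum_{i=1}^{2\Lambda}2^{-i}t_i+\eta^2 .$$
Hence $t_i\ge2^ir/\Lambda^4$ for some $i$.

With probability at least $1/(4\Lambda)$, we choose $n=2^i$ and some $\bar z_j$ has $D\ge t_i$. Conditioned on everything except $U_j$, the difference $u_\pi(y)-u_\pi(y')$ is then uniform on an interval of length at least $r/\Lambda^4$. So one copy separates the pair by $r/\Lambda^5$ with probability at least $1/(8\Lambda)$.

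All copies fail with probability at most $e^{-\Lambda^2/8}\le\eta^{12}$. By (R4), the expected mass of unseparated pairs in $S^2$ is at most $2\eta^{12}$. Markov's inequality completes the proof. ∎

### D.2 Masks Remove High Frequencies

Let $\kappa(t)=\eta^{-2}(1-|t|/\eta^2)_+$ be the triangular probability density of half-width $\eta^2$. It satisfies
$$\kappa(t)=\frac1{2\pi}\int\hat\kappa(\omega)e^{i\omega t}d\omega,\qquad 0\le\hat\kappa\le1,\qquad \frac1{2\pi}\int\hat\kappa=\eta^{-2}.$$
Let $\xi\in[0,1]^{\Lambda^3}$ have independent coordinates, each the average of $\Lambda$ independent uniform variables on $[0,1]$.

**Lemma D.2.** *Fix a separating $\Psi$, a set $S'\subseteq S$, a number $\gamma>0$, and real functions $H,F$ on $Y$ with $|F|\le1$. Let $J(t)=\frac1{2\pi}\int_W\hat\kappa(\omega)e^{i\omega t}d\omega$, where $W\subseteq\{|\omega|\ge\Lambda^7/(\gamma r)\}$. Then*
$$\mathbb E_\xi\sup_{g\in\mathbb R}\Big|\mathbb E_y\big[1_{S'}F\cdot J(H+\gamma\langle\xi,\Psi\rangle-g)\big]\Big|\le\eta^3 .$$

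*Proof.* Put $A(\omega)=\mathbb E_y[1_{S'}Fe^{i\omega(H+\gamma\langle\xi,\Psi\rangle)}]$. The supremum is at most $\frac1{2\pi}\int_W\hat\kappa\,|A|$.

For $|t|\ge\Lambda^2$, each coordinate of $\xi$ has characteristic function of modulus at most $(2\Lambda/|t|)^\Lambda\le\eta^{11}$ at $t$. If $\omega\in W$ and the pair $y,y'$ is separated, some coordinate of $\omega\gamma(\Psi(y)-\Psi(y'))$ has modulus at least $\Lambda^2$.

Expanding $|A(\omega)|^2$ as an expectation over $y,y'$ therefore gives $\mathbb E_\xi|A(\omega)|^2\le2\eta^{11}$. The required expectation is at most $\eta^{-2}\sqrt{2\eta^{11}}\le\eta^3$. ∎

Let $\kappa_0$ and $\kappa_1$ be obtained from $\kappa$ by keeping only the frequencies up to
$$\Omega_0=\frac{\Lambda^7}{\gamma_1r}=\frac{\Lambda^{22}}r\qquad\text{and}\qquad\Omega_1=\frac{\Lambda^7}{\gamma_2r}=\frac{\Lambda^{76}}r,$$
respectively. These functions are real, with $|\kappa_i|\le\Omega_i$ and $|\kappa_i'|\le\Omega_i^2$.

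### D.3 The Posterior That Alice Will Produce

We define a random measure $P$ in four steps. No communication takes place yet.

**Step 1: the coarse mask.** Draw $z$, $(\pi_i)$ and $\xi$ independently. Let
$$S'=\{y\in S:\ \|\Psi(y)\|_1\le B,\ |u_z(y)|\le B,\ |u_\mu(y)|\le r/\Lambda\},$$
$$G_0=u_z+\gamma_0u_\mu+\gamma_1\langle\xi,\Psi\rangle .$$
The set $S'$ does not depend on $\xi$. By (3), (R2), (1) and Markov's inequality,
$$\nu(S')\ge\tau-\Lambda^{-6}-\Lambda^{-9}-\Lambda^{-5}\ge\tau/2.$$
On $S'$ we have $|G_0|\le3B/2$.

**Step 2: two test functions.** Choose $g_0\in[-2B,2B]$ to maximize $\mathbb E_y[1_{S'}\kappa_0(G_0-g_0)]$, and let $M$ be the maximum. Define
$$w=1_{S'}\,\kappa_0(G_0-g_0),\qquad \varphi=1_T\operatorname{sign}(u_z)-\mathbb E_y[1_T\operatorname{sign}(u_z)] .$$
Thus $\mathbb E_yw=M$, $\mathbb E_y\varphi=0$ and $|\varphi|\le2$.

**Step 3: advance disclosure.** Partition $X$ by quantizing the three numbers
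$$\mathbb E_y[w\,(f(x,y)-m)],\qquad\mathbb E_y[f(x,y)-m],\qquad\mathbb E_y[\varphi\,(f(x,y)-m)] \tag{4}$$
into intervals of length $\eta^2$. There are at most $2^{10\Lambda}\le2^{k_1}$ cells. Draw $x\sim z$, and let $z'$ be $z$ conditioned on the cell of $x$. Put $\Delta=u_{z'}-u_z$.

**Step 4: the fine mask.** Draw an independent copy $\xi'$ of $\xi$, and set
$$P=z'+\gamma_0\mu+\sum_i(\gamma_1\xi_i+\gamma_2\xi_i')\pi_i,\qquad Z=P(X),\qquad G_1=G_0+\gamma_2\langle\xi',\Psi\rangle .$$
Then $0\le Z-1-\gamma_0\le2\Lambda^{-12}$ and $\mathbb EP\le2\mu/\tau$. Under the posterior $P/Z$, Bob's prediction is
$$m+(G_1+\Delta)/Z. \tag{5}$$

Let $\theta=\Lambda^{-168}r$ and $G=G_1+\Delta\,1\{|\Delta|\le\theta\}$. For real $g$, define the high-frequency error
$$E_g=1_{S'}\big[(\kappa-\kappa_1)(G-g)+(\kappa_1-\kappa_0)(G_1-g)\big].$$
Call $x$ *typical* if $\sup_g|\mathbb E_y[E_g\,(f(x,y)-m)]|\le\eta^2$. Call the outcome $(z,(\pi_i),\xi,z',\xi')$ *good* if the following hold.

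- **(G1)** $\sup_g|\mathbb E_y[1_{S'}F\cdot(\kappa-\kappa_0)(G_0-g)]|\le\eta^2$ for $F=1$ and for $F=u_z$.
- **(G2)** $\sup_g|\mathbb E_yE_g|\le\eta^2$, and the typical inputs have $z'$-mass at least $1-1/\Lambda$.
- **(G3)** $\mathbb E_y[1_{S'}|\Delta|]\le\Lambda^{-245}r$ and $|\mathbb E_yu_{z'}|\le r/\Lambda$.
- **(G4)** $z'\le2^{2k_1}z$ and $\mathbb E_y[1_T\operatorname{sign}(u_z)u_{z'}]\ge r/20$.

**Lemma D.3.** *The outcome is good with probability at least $1/30$.*

*Proof.* By Lemma D.1, $\Psi$ is separating except with probability $2\eta$. Lemma D.2 and Markov's inequality then show that (G1) fails with probability $O(\eta)$.

For (G2), apply Lemma D.2 to the first term of $E_g$ using the randomness of $\xi'$, which is independent of everything drawn earlier. Apply it to the second term using the randomness of $\xi$. That term involves neither $z'$ nor $g_0$, and $\xi$ is independent of $(z,\Psi,\xi',x)$. With $F=1$ or $F=f(x,\cdot)-m$, the expected supremum is thus at most $2\eta^3$. Given the outcome, $x$ has law $z'$. So (G2) fails with probability $O(\Lambda\eta)$.

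By stability, the first part of (G3) fails with probability at most $\Lambda^{-5}$. By (R1) and (1), $\mathbb E|\mathbb E_yu_{z'}|\le\mathcal L_B/\tau\le r/\Lambda^2$. So the second part fails with probability at most $1/\Lambda$.

The expectation in (G4) has conditional mean $\|u_z\|_T\ge r/9$ over the choice of cell. By (R2), it is at most $r$ on cells of $z$-mass at least $2^{-2k_1}$. The other cells have total mass at most $2^{-k_1}$. Hence
$$r/9\le r/20+r\Pr[\text{(G4)}]+2^{-k_1},$$
so (G4) has probability at least $1/20$. Subtracting the other failure probabilities proves the lemma. ∎

### D.4 Bob's Announcement

Fix a good outcome. Since $\int_{-2B}^{2B}\mathbb E_y[1_{S'}\kappa(G_0-g)]\,dg=\nu(S')$, condition (G1) gives $M\ge\tau/(8B)-\eta^2$. Together with $|\kappa_0|\le\Omega_0$, this yields
$$\Lambda^{-14}\le Mr\le\Lambda^{22}. \tag{6}$$
Let $c=\gamma_0M$ and $R=\Lambda^{-60}r$. Bob will announce a point of the grid $\Gamma=(g_0+\eta^2\mathbb Z)\cap[g_0,g_0+R]$.

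**Tuning Alice's prediction.** By (G3) and (G4), $\Phi:=\mathbb E_y[\varphi u_{z'}]\ge r/21$. For $g\in\Gamma$, define $\lambda_g$ by
$$\mathbb E_y[wu_{z'}]+c\,\mathbb E_yu_{z'}+c\lambda_g\Phi=(M+c)\,g/Z. \tag{7}$$
We claim that $|\lambda_g|\le1/4$.

On the support of $1_{S'}\kappa(G_0-g_0)$ we have
$$|u_z-g_0|\le\eta^2+r/\Lambda^2+\gamma_1B\le2r/\Lambda^2.$$
By (G1), replacing this kernel by $w$ changes the integral of $u_z-g_0$ by at most $(1+2B)\eta^2$. By (G3), $|\mathbb E_y[w\Delta]|\le\Lambda^{-223}$. Using (6), we obtain
$$|\mathbb E_y[wu_{z'}]-g_0M|\le3Mr/\Lambda^2 .$$
Moreover,
$$|(M+c)g/Z-g_0M|\le M(R+6B\Lambda^{-12})\le Mr/\Lambda^2,\qquad c\,|\mathbb E_yu_{z'}|\le Mr/\Lambda^2 .$$
So $c|\lambda_g|\Phi\le5Mr/\Lambda^2$, and $|\lambda_g|\le105/\Lambda\le1/4$.

**The message weights.** Define
$$e_g=1_{S'}\big[\kappa_1(G-g)-\kappa_1(G_1-g)+\kappa_0(G_1-g)-\kappa_0(G_0-g_0)\big],$$
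$$b_g=1_{S'}\,\kappa(G-g)+\big[c(1+\lambda_g\varphi)-e_g\big]. \tag{8}$$
The derivative bounds on $\kappa_0,\kappa_1$ and (6) give
$$|e_g|\le\Omega_1^2\theta+\Omega_0^2(\gamma_2B+R)=3\Lambda^{-16}/r\le c/2 .$$
Hence the bracket in (8) lies in $[0,2c]$, and $b_g\ge0$. Also, $\sum_{g\in\Gamma}\eta^2\kappa(t-g)\le1$ for every $t$, so
$$\sum_{g\in\Gamma}\eta^2b_g\le1+2c(R+\eta^2)\le2.$$
Bob sends $g$ with probability $\eta^2b_g(y)/2$, and a failure symbol otherwise. After message $g$, the posterior of $y$ is proportional to $b_g\nu$.

Expanding the definitions gives the identity
$$b_g=w+c(1+\lambda_g\varphi)+E_g. \tag{9}$$
By (G2), $|\mathbb E_yb_g-(M+c)|\le\eta^2$. In particular, $\mathbb E_yb_g\ge M$.

**Alice's prediction.** Let $x$ be a typical input in the support of $z'$. Each number in (4) is within $\eta^2$ of its average under $z'$. By (9) and (7),
$$\big|\mathbb E_y[b_g\,(f(x,y)-m)]-(M+c)g/Z\big|\le(2+2c)\eta^2 .$$
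Dividing by $\mathbb E_yb_g$ and using (6), her prediction after message $g$ satisfies
$$|h(x)-m-g/Z|\le\eta. \tag{10}$$
These inputs have mass at least $(1-1/\Lambda)/Z\ge1-2.5/\Lambda$ under $P/Z$.

**Bob's prediction.** By (G3),
$$\sum_{g\in\Gamma}\eta^2\,\mathbb E_y\big[1_{S'}1\{|\Delta|>\theta\}\,\kappa(G-g)\big]\le\nu\{y\in S':|\Delta|>\theta\}\le\Lambda^{-77}.$$
Since $|\Gamma|\ge R/\eta^2$ and $RM\ge\Lambda^{-74}$, the expectation in this sum is at most $M/\Lambda$ for at least half of the grid points. Call these points *good*. Bob sends a good point with probability at least $RM/4\ge\Lambda^{-74}/4$.

For a good $g$, the bracket in (8) carries at most a $2/\Lambda$ fraction of the posterior. The part of the first term with $|\Delta|>\theta$ carries at most a $1/\Lambda$ fraction. On the rest, $|G_1+\Delta-g|\le\eta^2$. Thus (5) is within $\eta^2$ of $m+g/Z$ with posterior probability at least $1-3/\Lambda$.

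### D.5 Alice's Message

It remains to produce a good posterior with few bits. Conditioned on a good outcome, $\mathbb EP\le60\mu/\tau$. Also $P\le2^{k_3+1}\mu$, by (G4), (R2) and (3).

Draw $N=4^{k_3+1}\eta^{-4}$ independent good outcomes, with measures $P_j$ and masses $Z_j$. Set
$$L(x)=\frac{\tau}{120N}\sum_j\frac{P_j(x)}{\mu(x)} .$$
For each $x$, this has mean at most $1/2$ and variance at most $\eta^4$. When $L>1$ we have $L\le4(L-\mathbb EL)^2$. We can therefore fix the outcomes so that $\mathbb E_{x\sim\mu}[L\,1\{L>1\}]\le4\eta^4$.

If $L(x)\le1$, Alice sends $j$ with probability $\tau P_j(x)/(120N\mu(x))$. In all remaining cases she sends a failure symbol. Message $j$ produces the posterior $P_j/Z_j$ conditioned on $\{L\le1\}$.

The average of $P_j\{L>1\}$ over $j$ is at most $480\eta^4/\tau$. So at least half of the indices have $P_j\{L>1\}\le\eta^2$, and Alice sends one of them with probability at least $\tau/300$. For such an index, the posterior is within $\eta^2$ of $P_j/Z_j$ in total variation. Bob's prediction then differs from (5) by at most $\eta^2$. Inequality (10) is unaffected, because it depends only on the posterior of $y$.

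Bob replies as in Section D.4. With probability at least $(\tau/300)(\Lambda^{-74}/4)\ge\Lambda^{-79}$, Alice sends such an index and Bob sends a good point. In the resulting state, both predictions are within $\eta$ of $m+g/Z_j$ except with probability $6/\Lambda$, so the state is settled.

The exchange uses $2k_3+O(\Lambda)\le\Lambda^{553}$ bits. This proves Theorem 6.4. ∎

## E Analysis for Theorem 4.1 and Corollary 4.2

### E.1 Removing the Coins

Let $q=\Lambda^{634}$, and call an input *heavy* if its prior mass is at least $2^{-10q}$. Each party announces whether its input is heavy. If one is, its holder names it with $10q$ bits. The other party then announces which interval of length $\sqrt\eta$, from a fixed partition, contains $f(x,y)$. Both predictions lie in that interval.

Suppose that both inputs are light. If this event has probability below $1/\Lambda$, stop. Otherwise the state is a product whose marginals have atoms of mass at most $\alpha=\Lambda2^{-10q}$. Run Algorithm 1 in this state, padded to $q$ bits, with an independent coin string fixed in advance for every possible input. Averaged over these strings, $(x,y,\Pi)$ has the same law as in the private-coin protocol.

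Let $b_\Pi(y)$ be the probability that Bob's messages on input $y$ are consistent with $\Pi$. Let $\hat b_\Pi(y)$ be the corresponding indicator under the fixed strings. These indicators are independent across $y$, so for $|F|\le1$,
$$\mathbb E\big|\mathbb E_y[(\hat b_\Pi-b_\Pi)F]\big|\le\sqrt\alpha .$$
Alice's predictions $\hat h$ and $h$ in the two protocols satisfy
$$|\hat h-h|\le\frac{|\mathbb E_y[(\hat b_\Pi-b_\Pi)f]|+|\mathbb E_y[\hat b_\Pi-b_\Pi]|}{\mathbb E_yb_\Pi}.$$
Transcripts with $\mathbb E_yb_\Pi<2^{-2q}$ have total probability at most $2^{-q}$. Summing over the others gives
$$\mathbb E|\hat h-h|\le2^{-q}+2^{3q+1}\sqrt\alpha\le\sqrt\eta/\Lambda.$$
The same bound holds for Bob.

By Markov's inequality, some choice of strings gives a deterministic protocol with $O(q)$ bits that achieves $(3\sqrt\eta,10/\Lambda)$-agreement. Choosing $\Lambda=\Theta(\log(1/\varepsilon)+1/\delta)$ with $3\sqrt\eta\le\varepsilon$ and $10/\Lambda\le\delta$ proves Theorem 4.1. ∎

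### E.2 Conditionally Independent Data

Let the hidden variable take value $i$ with probability $p_i>0$, and let $\mu,\nu$ be the marginals of the prior. The prior has density
$$\sum_i\frac{\Pr[i\mid x]\Pr[i\mid y]}{p_i}$$
with respect to $\mu\otimes\nu$. Put $\zeta=\varepsilon\delta/(100n)$. Each party announces its $n$ posterior probabilities, rounded down to multiples of $\zeta^2$. This costs $O(n\log(1/\zeta))$ bits.

In the density, use the rounded values and delete the terms with $p_i<\zeta$. The resulting measure is dominated by the prior and has mass at least $1-3n\zeta$. Its density is constant on each pair of announced cells. On an enlarged probability space, there is therefore an event $\mathcal E$ of probability at least $1-3n\zeta$ with the following property. Given $\mathcal E$ and the announced cells, the inputs follow $\mu\otimes\nu$ conditioned on those cells.

Run the protocol of Theorem 4.1 for this product prior, with parameters $(\varepsilon/3,\delta/2)$. Alice's true prediction differs from $\mathbb E[f\mid x,\Pi,\mathcal E]$ by at most $\Pr[\mathcal E^c\mid x,\Pi]$, whose mean is at most $3n\zeta$. The same holds for Bob. By Markov's inequality,
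$$\Pr[|h-v|>\varepsilon]\le\delta/2+3n\zeta+18n\zeta/\varepsilon\le\delta .$$
This proves Corollary 4.2. ∎
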